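\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\thh}{\widetilde{h}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\qquad$\blacksquare$}

\title{\textbf{Cluster-Robust Tests without Asymptotic Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under clustering, the components of an estimator can converge at different and unknown rates. Hansen and Lee (2019) showed that this is harmless for tests on sample means. We determine its effect on estimators defined by non-smooth moment equations, such as quantile regression, under their conditions on cluster sizes. The estimator need not be asymptotically normal and the sandwich variance can be random in the limit, yet the Wald statistic for the full parameter is always asymptotically chi-square. Tests on part of the parameter behave like the unadjusted test in a multi-stage adaptive trial. One more stage becomes possible each time the size-weighted mean cluster size passes $n^{1/3},n^{2/5},n^{3/7},\ldots$, and this determines the exact asymptotic size. Between the first two thresholds a one-sided 5\% t-test has size 11.46\%, and a Wald statistic for $q$ restrictions can be chi-square with $2q-1$ degrees of freedom.
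\end{abstract}

\section{Introduction}

Cluster-robust standard errors are reported for almost every kind of estimator, often with large clusters. Large clusters produce mixed rates of convergence. An intercept may converge at the square root of the number of clusters $G$, while the coefficient on an individual treatment converges at the square root of the sample size $n$. Hansen and Lee (2019) showed that for sample means this does not matter. If the largest cluster is $o(\sqrt n)$ and there are enough moments, t-ratios and Wald statistics have their usual limits whatever the rates may be. Their distribution theory for nonlinear estimators is more restrictive. It requires the size-weighted mean of the cluster sizes $n_g$,
\[
\nu_n=\frac1n\sum_{g=1}^G n_g^2,
\]
to be bounded, and this forces every component to converge at rate $\sqrt n$. We ask what the cluster-robust statistics of a nonlinear estimator converge to when that restriction is removed.

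We answer the question for just-identified moment equations, which may be discontinuous in the parameter. There are three findings.

First, the normalized estimation error $h$ approximately has the $N(0,V)$ density, \emph{with the sandwich variance $V$ evaluated at the parameter value indexed by $h$ itself}. For smooth moments this is an ordinary normal approximation. For non-smooth moments it can be far from normal.

Second, the Wald statistic for the full parameter is nevertheless asymptotically chi-square, under the same cluster size conditions as for a sample mean.

Third, the same is not true for part of the parameter. Slow components of the estimator determine the variance of faster ones, much as interim results determine later sample sizes in an adaptive trial. With bounded moment functions, if
\begin{equation}
n^{(J-1)/(2J-1)}\ll\nu_n\ll n^{J/(2J+1)} \label{range}
\end{equation}
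and there are enough parameters, the possible limits of the test statistic are exactly those of the unadjusted statistic in a trial with $J$ stages. All of them occur in median regression with uniform errors independent of the regressors. The asymptotic size is therefore a step function of the growth exponent of $\nu_n$. With equal clusters, the steps occur at cluster sizes $G^{1/2},G^{2/3},G^{3/4},\ldots$.

The technical difficulty is that the estimator has no linear representation and the local moment process need not be tight. We work instead with the probability that the moment equations have a root near a given point. This leads to a plug-in lemma: a subadditive statistic which is small at each fixed parameter value is also small at a slight perturbation of the estimator. The lemma takes the place of a uniform law of large numbers and loses no logarithmic factors.

Cluster-robust variance estimation goes back to Liang and Zeger (1986) and Arellano (1987). Linear theory with growing clusters was developed by C. Hansen (2007), Djogbenou, MacKinnon and Nielsen (2019), and Hansen and Lee (2019). Parente and Santos Silva (2016) and Hagemann (2017) treat quantile regression with bounded clusters. Yomakou, Taamouti and Tsyawo (2026) allow non-smooth moments and arbitrary cluster sizes by weighting clusters equally, under a variance condition which gives every component the rate $\sqrt G$. Hounyo and Lin (2026) allow an unknown rate in two-way clustered quantile regression. They restrict how much the rate differs across components, and note that an estimated Jacobian can mix slow and fast ones. In all of these papers valid inference rests on asymptotic normality of the estimator.

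Several of our ingredients come from elsewhere. Radchenko (2008) derives limits in which a fast component depends on the limit of a slow one, given the rates and weak convergence of the criterion. The simplest limit of this form is Kiefer's (1967) law for the Bahadur remainder. Obtaining the density of an estimator from that of its estimating function is an idea from saddlepoint theory; see Field (1982) and Skovgaard (1990). The worst-case error of a two-stage trial was calculated by Proschan and Hunsberger (1995).

Section 2 gives the assumptions. Sections 3--5 contain the local limit theorem and its consequences for tests. Section 6 verifies the assumptions for quantile regression, and Section 7 shows that the bounds are attained there. All theorems are proved in the Appendix.

\section{Clustered Moment Equations}

The observations $X_i$, $i=1,\ldots,n$, fall into $G$ independent clusters of non-random sizes $n_g$. Dependence within a cluster is arbitrary. Distributions may differ across observations and may change with $n$.

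Let $m(x,\theta)\in\mathbb R^k$ be a moment function for $\theta\in\mathbb R^k$, with $k$ fixed. Write $\widetilde m_g(\theta)$ for the sum of $m(X_i,\theta)$ over cluster $g$, and set
\[
\overline m_n(\theta)=\frac1n\sum_{g=1}^G\widetilde m_g(\theta),\qquad
\Omega_n(\theta)=\var\left(\sqrt n\,\overline m_n(\theta)\right).
\]
Let $\mathcal N$ be a fixed closed ball centered at the true value $\theta_0$, and let $F(x)=\sup_{\theta\in\mathcal N}\|m(x,\theta)\|$. The positive constants $C$ and $\lambda$ do not depend on $n$, $g$, $i$ or $\theta$, and $C$ may change from line to line. Suprema are assumed measurable.

\begin{assumption}\label{A1}
$\max_g n_g^2/n\to0$, and either
\begin{enumerate}
\item[(a)] $F(X_i)\le C$; or
\item[(b)] for some $2\le r<\infty$, $F(X_i)^r$ is uniformly integrable and $\left(\sum_g n_g^r\right)^{2/r}\le Cn$.
\end{enumerate}
\end{assumption}

Case (b) is the condition in the central limit theorem of Hansen and Lee (2019), applied to the envelope. Case (a) corresponds to $r=\infty$. In both cases $1\le\nu_n=o(\sqrt n)$.

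\begin{assumption}\label{A2}
For all $\theta\in\mathcal N$ and $\delta>0$,
\begin{enumerate}
\item[(a)] $E\widetilde m_g(\theta_0)=0$ for each $g$;
\item[(b)] $\|E\overline m_n(\theta)-Q_n(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2$, where $\|Q_n\|+\|Q_n^{-1}\|\le C$;
\item[(c)] $E\sup\{\|m(X_i,t)-m(X_i,\theta)\|:t\in\mathcal N,\ \|t-\theta\|\le\delta\}\le C\delta$;
\item[(d)] $\lambda_{\min}(\Omega_n(\theta))\ge\lambda$.
\end{enumerate}
\end{assumption}

Part (c) is Huber's (1967) condition and allows indicator functions. Only part (d) involves the dependence within clusters. It is imposed on a neighborhood because the relevant variance turns out not to be the one at $\theta_0$. It holds, for example, if observations are i.i.d.\ given a cluster effect and $\var(m(X_i,\theta))\ge\lambda I_k$. The eigenvalues of $\Omega_n(\theta)$ can lie anywhere between $\lambda$ and $C\nu_n$.

Given an estimator $\widehat\theta$ and a Jacobian estimator $\widehat Q_n$, define
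\[
V_n(\theta)=Q_n^{-1}\Omega_n(\theta)Q_n^{-1\prime},\qquad
\widehat V_n=\widehat Q_n^{-1}\left(\frac1n\sum_{g=1}^G\widetilde m_g(\widehat\theta)\widetilde m_g(\widehat\theta)'\right)\widehat Q_n^{-1\prime}.
\]

\begin{assumption}\label{A3}
(a) $\widehat\theta\pto\theta_0$ and $\sqrt n\,\overline m_n(\widehat\theta)\pto0$. (b) $\sqrt{\nu_n}\,\|\widehat Q_n-s_nQ_n\|\pto0$ for some scalars $s_n\pto1$.
\end{assumption}

Part (b) prevents error in $\widehat Q_n$ from mixing slow and fast components. It holds for $\widehat Q_n=Q_n$, so the distortions found below are not caused by estimating the Jacobian. Section 6 verifies it for feasible estimators.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\phi(\cdot\,;V)$ for the $N(0,V)$ density, and $a_n\ll b_n$ for $a_n/b_n\to0$. For covariance matrices, $A_n\simeq B_n$ means $\sup_{a\ne0}|a'A_na/a'B_na-1|\pto0$.

\section{Local Limit Theorem}

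Put $\hh=\sqrt n(\widehat\theta-\theta_0)$. For $h\in\mathbb R^k$ let $\theta_h$ be the point of $\mathcal N$ nearest to $\theta_0+h/\sqrt n$.

\begin{theorem}\label{llt}
(Local limit theorem). Under Assumptions \ref{A1}--\ref{A3} there are random vectors $\thh=\hh+o_p(1)$, on an enlarged probability space, such that
\begin{equation}
\sup_{\mathcal B}\left|P(\thh\in\mathcal B)-\int_{\mathcal B}\phi\left(h;V_n(\theta_h)\right)dh\right|\to0, \label{tv}
\end{equation}
where the supremum is over Borel sets, and
\begin{equation}
\widehat V_n\simeq V_n(\theta_{\thh}). \label{vhat}
\end{equation}
\end{theorem}

The integrand in (\ref{tv}) is not a normal density, since $h$ enters the variance. That its integral tends to one is part of the theorem. The perturbation from $\hh$ to $\thh$ is needed because $\hh$ need not have a density. No rates are assumed and no matrix is assumed to converge.

To use the theorem in a particular model, rescale $h$, take the pointwise limit of the density, and apply Scheff\'e's lemma. We give two examples.

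\bigskip\noindent\textbf{Example 1}. The moments are smooth, in the sense that $E\|m(X_i,\theta)-m(X_i,\theta_0)\|^2\le C\|\theta-\theta_0\|^2$. For unit vectors $a$, Minkowski's inequality gives
\[
\left|(a'V_n(\theta_h)a)^{1/2}-(a'V_n(\theta_0)a)^{1/2}\right|\le C\|h\|\sqrt{\nu_n/n},
\]
which tends to zero for $\|h\|=O(\sqrt{\nu_n})$. Hence $V_n(\theta_0)^{-1/2}\hh\dto N(0,I_k)$ and $\widehat V_n\simeq V_n(\theta_0)$. For smooth just-identified models, therefore, $\nu_n$ need not be bounded.

\bigskip\noindent\textbf{Example 2}. Consider median regression on an intercept and a treatment $d_i=\pm1$ assigned by independent coin flips, with $\theta_0=0$. The outcome in cluster $g$ is $S_gu_{g,d_i}$. Here $S_g$ is a random sign, $u_{g,1}$ and $u_{g,-1}$ are uniform on $[0,1/2]$, and all are independent. The clusters have a common size $\nu_n$ with $G^{1/2}\ll\nu_n\ll G$. Then $Q_n=I_2$ and $V_n(\theta)=\var(m(X_i,\theta))+(\nu_n-1)\Gamma(\theta)$, where
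\[
\Gamma_{11}=\tfrac14+O(\|\theta\|),\qquad\Gamma_{12}=-\theta_1\theta_2,\qquad
\Gamma_{22}=\tfrac12\max(|\theta_1|,|\theta_2|)+O(\|\theta\|^2).
\]
With $Z_1,Z_2$ independent standard normal, Theorem \ref{llt} gives
\[
\left(2G^{1/2}\widehat\theta_1,\ 2G^{3/4}\widehat\theta_2,\ 4G^{1/2}\widehat V_{n,22}/\nu_n\right)\dto\left(Z_1,\ |Z_1|^{1/2}Z_2,\ |Z_1|\right).
\]
The treatment effect has the limit law of Kiefer (1967), and its estimated variance is random in the limit.

\section{Tests on the Full Parameter}

Example 2 shows that both steps in the usual justification of a Wald test can fail. For the full parameter the two failures cancel.

\begin{theorem}\label{wald}
Under Assumptions \ref{A1}--\ref{A3},
\[
n(\widehat\theta-\theta_0)'\widehat V_n^{-1}(\widehat\theta-\theta_0)\dto\chi^2_k.
\]
\end{theorem}

Thus the conventional confidence ellipsoid has exact asymptotic coverage, and its projections are valid confidence sets for subvectors.

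\section{Tests on Part of the Parameter}

For non-random $k\times q$ matrices $R_n$ of rank $q$, define
\[
T_n=(R_n'\widehat V_nR_n)^{-1/2}R_n'\sqrt n(\widehat\theta-\theta_0).
\]
The Wald statistic is $\|T_n\|^2$, and $T_n$ is the t-ratio when $q=1$.

To describe its limits, let $Z_1,\ldots,Z_J$ be $N(0,I_q)$ and let $U$ be uniform on $[0,1]$, all independent. A \emph{$J$-stage statistic} is a random vector
\begin{equation}
T=\left(\sum_{j=1}^JB_jB_j'\right)^{-1/2}\sum_{j=1}^JB_jZ_j, \label{stage}
\end{equation}
where the $B_j$ are $q\times q$ matrices, $B_1$ is constant, each later $B_j$ is a Borel function of $(U,Z_1,\ldots,Z_{j-1})$, and $\sum_jB_jB_j'$ is almost surely nonsingular. For $q=1$, think of a trial whose $j$th batch has size $B_j^2$, chosen after seeing the earlier batches. Then $T$ is the z-statistic which ignores how the sizes were chosen.

\begin{theorem}\label{upper}
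Suppose Assumptions \ref{A1}--\ref{A3} hold. Suppose also that either $J=k$, or $1\le J<k$, Assumption \ref{A1}(a) holds, and
\begin{equation}
\nu_n\ll n^{J/(2J+1)}. \label{upcond}
\end{equation}
Then there are $J$-stage statistics $T_n^*$ such that the Prokhorov distance between the laws of $T_n$ and $T_n^*$ tends to zero.
\end{theorem}

A one-stage statistic is $N(0,I_q)$, so $J=1$ is the conventional case. Our interest is in $J\ge2$.

The exponents have a simple source. For bounded moments, $V_n(\theta_h)$ is Lipschitz in $h$ with a constant of order $\nu_n/\sqrt n$. A component of $h$ with variance $L$ therefore changes the entries of $V_n$ by an amount of order $(L\nu_n^2/n)^{1/2}$. Such a change matters only for components with variance of order $L\nu_n^2/n$ or less. Variances lie between $\lambda$ and $C\nu_n$, so there is no room for $J+1$ stages if $\nu_n(\nu_n^2/n)^J\to0$. This is (\ref{upcond}).

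\section{Quantile Regression}

Let $X_i=(y_i,x_i)$ and $y_i=x_i'\theta_0+e_i$. For $\tau\in(0,1)$, the estimator of Koenker and Bassett (1978) is any measurable minimizer of $\sum_i\rho_\tau(y_i-x_i'\theta)$, where $\rho_\tau(u)=u(\tau-1(u\le0))$. The moment function is $m(X_i,\theta)=x_i(1(y_i\le x_i'\theta)-\tau)$.

\begin{assumption}\label{A4}
$\max_gn_g^2/n\to0$, $\|x_i\|\le C$, and $P(e_i\le0\mid x_i)=\tau$. Given $x_i$, the error has a density $f_i(\cdot\mid x_i)$. On a fixed neighborhood of zero, this density and its first $s\ge1$ derivatives are bounded by $C$. The matrix $Q_n=n^{-1}\sum_iE(f_i(0\mid x_i)x_ix_i')$ satisfies $\lambda_{\min}(Q_n)\ge\lambda$, and Assumption \ref{A2}(d) holds.
\end{assumption}

Only marginal densities are required, so outcomes within a cluster may be tied.

Let $\mathcal K$ be a kernel with compact support and bounded variation, whose integral is one and whose moments of orders $1,\ldots,s-1$ vanish. The Jacobian estimator of Powell (1991) with bandwidth $b$ is
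\begin{equation}
\widehat Q_n=\frac1{nb}\sum_{i=1}^n\mathcal K\left(\frac{y_i-x_i'\widehat\theta}{b}\right)x_ix_i'. \label{powell}
\end{equation}

\begin{theorem}\label{qr}
Assumption \ref{A4} implies Assumptions \ref{A1}(a), \ref{A2} and \ref{A3}(a) for a sufficiently small ball $\mathcal N$. Assumption \ref{A3}(b) also holds if either
\begin{enumerate}
\item $\widehat Q_n$ is (\ref{powell}) and $\nu_nb^{2s}+\nu_n^2/(nb)+\nu_n/(nb^2)\to0$; or
\item $f_i(0\mid x_i)$ equals a constant $f_0$, and $\widehat Q_n=\widehat f\,n^{-1}\sum_ix_ix_i'$ with $\widehat f\pto f_0$.
\end{enumerate}
\end{theorem}

A suitable bandwidth exists whenever $\nu_n\ll n^{2s/(4s+1)}$. A second-order kernel thus covers the ranges (\ref{range}) with $J\le4$, and a kernel of order $s$ covers $J\le2s$. The second estimator needs no further condition on cluster sizes.

\section{Exact Asymptotic Size}

We now show that Theorem \ref{upper} cannot be improved, whatever the profile of cluster sizes.

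\begin{theorem}\label{lower}
Let $J\ge2$ and $k\ge Jq$. Take any cluster sizes with $\max_gn_g^2/n\to0$ and $\nu_n\gg n^{(J-1)/(2J-1)}$. Let $T$ be a $J$-stage statistic, or a limit in distribution of such statistics. Then there is a sequence of median regressions with these cluster sizes, satisfying Assumption \ref{A4} for every $s$, in which
\[
T_n\dto T
\]
for every $\widehat Q_n$ satisfying Assumption \ref{A3}(b). Here $R_n$ selects $q$ fixed coefficients, the observations in each sample have a common marginal law, and $e_i$ is uniform on $[-1/2,1/2]$ and independent of $x_i$.
\end{theorem}

When $k=J=2$, the regressors can be taken to be an intercept and a balanced binary variable. The marginal law is then fixed, and only the dependence within clusters changes with $n$.

For $c>0$, define the following suprema over $J$-stage statistics, the second for $q=1$:
\[
\alpha_{q,J}(c)=\sup P(\|T\|>c),\qquad\alpha_J^+(c)=\sup P(T>c).
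\]
Fix $k$, $q$ and a sequence of cluster sizes. By the \emph{asymptotic size} of a test we mean the supremum of the upper limit of its rejection probability, over all $R_n$ and all sequences of models satisfying Assumptions \ref{A1}(a), \ref{A2} and \ref{A3}.

\begin{corollary}\label{size}
Suppose $\max_gn_g^2/n\to0$ and (\ref{range}) holds for some $J\ge2$.
\begin{enumerate}
\item The one-sided and two-sided t-tests with critical value $c$ have asymptotic sizes $\alpha^+_{\min(J,k)}(c)$ and $\alpha_{1,\min(J,k)}(c)$.
\item If $k\ge Jq$, the Wald test with critical value $c^2$ has asymptotic size $\alpha_{q,J}(c)$. Among the possible limits of the Wald statistic is $\chi^2_{J(q-1)+1}$.
\item The sequences $\alpha_J^+(c)$ and $\alpha_{q,J}(c)$ increase strictly to one as $J$ grows, and
\begin{equation}
\alpha_2^+(c)=1-\Phi(c)+\tfrac14e^{-c^2/2}. \label{ph}
\end{equation}
\end{enumerate}
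The sizes are unchanged if the supremum is restricted to median regressions.
\end{corollary}

Formula (\ref{ph}) is due to Proschan and Hunsberger (1995). For $k\ge2$ and $n^{1/3}\ll\nu_n\ll n^{2/5}$, it shows that the one-sided 5\% t-test has asymptotic size 11.46\%. The smallest critical value which restores the level is about 2.06, in place of 1.645. Joint tests fare worse. With enough nuisance parameters, a 5\% Wald test of five restrictions has asymptotic size at least 27\% in this range, and at least 60\% in the next.

These are worst cases over dependence structures which may change with $n$. In Example 2, for instance, the t-ratio for the treatment effect is still asymptotically normal. We have not found the exact size when $\nu_n$ is of the same order as a threshold, or when $1<q<k<Jq$. Theorems \ref{wald}, \ref{upper} and \ref{lower} give bounds in those cases. Over-identified models are not covered.

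\section{Appendix}

We first truncate the cluster sums and then prove five lemmas, none of which uses Assumption \ref{A3}(b). Throughout, $n$ is large and the subscript $n$ is often dropped. By rescaling $\theta$ we may assume $V_n(\theta)\ge2I$ on $\mathcal N$.

Let $\widetilde F_g$ be the sum of $F(X_i)$ over cluster $g$. Under Assumption \ref{A1}(b), the variables $(\widetilde F_g/n_g)^r$ are uniformly integrable (Hansen and Lee, 2019, Lemma 1). Hence for each $\delta>0$,
\[
\frac1n\sum_gE\widetilde F_g^2\,1(\widetilde F_g>\delta\sqrt n)\le
\delta^{2-r}\sum_g\frac{n_g^r}{n^{r/2}}E\left(\frac{\widetilde F_g}{n_g}\right)^r1\left(\frac{\widetilde F_g}{n_g}>\frac{\delta\sqrt n}{n_g}\right)\to0.
\]
Under Assumption \ref{A1}(a) the left side is eventually zero. So if $\delta_n\to0$ slowly enough, the indicators $I_g=1(\widetilde F_g\le\delta_n\sqrt n)$ satisfy
\begin{equation}
\sum_gE\left((\widetilde F_g/\sqrt n)^p(1-I_g)\right)\to0,\qquad p=0,1,2. \label{trunc}
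\end{equation}
Define
\[
Y_g(h)=-n^{-1/2}Q_n^{-1}\widetilde m_g(\theta_h),\qquad\mu_g(h)=E(Y_g(h)I_g),\qquad\xi_g(h)=Y_g(h)I_g-\mu_g(h).
\]
For a set $A$ of clusters let $\xi_A=\sum_{g\in A}\xi_g$ and $\Sigma_A(h)=\var\xi_A(h)$. We omit the subscript when $A$ contains all clusters. The covariance between $Y_gI_g$ and $Y_g(1-I_g)$ is $-\mu_gE(Y_g(1-I_g))'$, so (\ref{trunc}) gives
\begin{equation}
\sup_h\|\Sigma(h)-V_n(\theta_h)\|\to0. \label{sv}
\end{equation}
Let $\omega_g(h,\rho)=\sup_{\|u\|\le\rho}\|\xi_g(h+u)-\xi_g(h)\|$ and $\varepsilon=C\delta_n\to0$. Projection onto $\mathcal N$ is a contraction, so by Assumption \ref{A2}(c), for all $h$ and $\rho$,
\begin{equation}
\|\xi_g(h)\|\le\varepsilon,\qquad E\omega_g(h,\rho)\le C\rho\,n_g/n. \label{basic}
\end{equation}
Since $\|aa'-bb'\|\le(\|a\|+\|b\|)\|a-b\|$ and $E\widetilde F_g^2\le Cn_g^2$, we also have
\begin{equation}
I\le\Sigma(h)\le C\nu I,\qquad\|\Sigma(h+u)-\Sigma(h)\|\le\kappa\|u\|, \label{lip}
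\end{equation}
with $\kappa=C\varepsilon\to0$. Under Assumption \ref{A1}(a), $\|\xi_g\|\le Cn_g/\sqrt n$, and we take instead $\kappa=C\nu/\sqrt n$.

The first lemma adapts an argument of Huber (1967).

\begin{lemma}\label{osc}
For all $A$, $h$ and $\rho\ge\varepsilon$,
\begin{equation}
E\sup_{\|u\|\le\rho}\|\xi_A(h+u)-\xi_A(h)\|\le C\rho(\varepsilon/\rho)^{1/(k+2)}. \label{osc1}
\end{equation}
Moreover $\hh=O_p(\sqrt\nu)$ and $\hh-\xi(\hh)\pto0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{osc}:} For $0<t\le1$, take a $t\rho$-net $u_1,\ldots,u_L$ of the ball, with $L\le(3/t)^k$. The supremum is at most
\[
\max_l\|\xi_A(h+u_l)-\xi_A(h)\|+\max_l\sum_{g\in A}\omega_g(h+u_l,t\rho).
\]
By (\ref{basic}) and independence, each term in the first maximum has second moment at most $C\varepsilon\rho$. Each term in the second has mean at most $Ct\rho$ and variance at most $C\varepsilon\rho$. The expectation is therefore at most $Ct\rho+C(L\varepsilon\rho)^{1/2}$. Taking $t=(\varepsilon/\rho)^{1/(k+2)}$ gives (\ref{osc1}).

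Applying (\ref{osc1}) with $\rho=1,2,4,\ldots$ and summing shows that
\[
\sup_h\frac{\|\xi(h)-\xi(0)\|}{1+\|h\|}\pto0.
\]
With probability tending to one, $\widehat\theta\in\mathcal N$ and every $I_g=1$. In that event $\xi(\hh)+\sum_g\mu_g(\hh)=\sum_gY_g(\hh)$, which is $o_p(1)$. By Assumption \ref{A2}(b) and (\ref{trunc}),
\[
\|\hh-\xi(\hh)\|\le C\|\hh\|^2/\sqrt n+o_p(1).
\]
Consistency makes the first term on the right $o_p(1)\|\hh\|$. Thus $\|\hh\|\le\|\xi(0)\|+o_p(1)(1+\|\hh\|)$, and $\hh=O_p(\sqrt\nu)$. The same term is then $O_p(\nu/\sqrt n)=o_p(1)$.\epf

\bigskip
Choose $\ell\to0$ so slowly that $\varepsilon/\ell\to0$ and $\hh-\xi(\hh)=o_p(\ell)$. Let $K$ be a bounded continuous density on $\mathbb R^k$ with $K(0)>0$, whose characteristic function $\chi$ vanishes outside the unit ball. A scaled product of Fej\'er densities will do. Put $K_\ell(x)=\ell^{-k}K(x/\ell)$. Let $\eta$ have density $K$, independently of the data, and define
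\[
\thh=\hh+\ell\eta.
\]
We also write
\[
d(h)=(\det\Sigma(h))^{-1/2},\qquad|h|_\Sigma=(h'\Sigma(h)^{-1}h)^{1/2},\qquad S_M=\{h:|h|_\Sigma\le M\}.
\]

\begin{lemma}\label{local}
If $\Sigma_A(h)\ge\Sigma(h)/5$, then for all $x$ and all $\rho\ge\ell$,
\begin{equation}
P(\|\xi_A(h)-x\|\le\rho)\le C\rho^kd(h). \label{anti}
\end{equation}
Also, uniformly in $h$,
\begin{equation}
EK_\ell(h-\xi(h))=\phi(h;\Sigma(h))+o(1)d(h). \label{loc}
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{local}:} If $\|t\|\le1/\ell$ then $|t'\xi_g|\le\varepsilon/\ell\to0$. Expanding each factor gives, uniformly,
\[
Ee^{it'\xi_A(h)}=\exp\left(-\tfrac12t'\Sigma_A(h)t\,(1+O(\varepsilon/\ell))\right).
\]
By Fourier inversion, with $t=\Sigma(h)^{-1/2}u$,
\[
EK_\ell(x-\xi_A(h))=\frac{d(h)}{(2\pi)^k}\int e^{-it'x}\chi(\ell t)\,Ee^{it'\xi_A(h)}\,du.
\]
The integrand vanishes unless $\|t\|\le1/\ell$, so its modulus is at most $e^{-\|u\|^2/20}$. The left side is thus at most $Cd(h)$. Since $K$ is bounded below near zero, (\ref{anti}) holds for balls whose radius is a fixed multiple of $\ell$, and then for larger balls by covering.

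Now let $A$ contain all clusters. Since $\|\ell t\|\le\ell\|u\|$, the difference between the integrand and $e^{-it'x-\|u\|^2/2}$ tends to zero for each $u$, uniformly in $(h,x)$. Dominated convergence gives (\ref{loc}).\epf

\begin{lemma}\label{vol}
For all $M\ge1$, $\int_{S_M}d(h)\,dh\le CM^{8k}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{vol}:} We prove this by induction on $k$ for every $1$-Lipschitz matrix function $\Sigma(h)\ge I$, with $C$ depending only on $k$. In dimension zero the integral is read as one. Rotate so that the first axis is an eigenvector for $L=\lambda_{\max}(\Sigma(0))$, and partition $h=(h_1,h_2)$ and $\Sigma(h)$ accordingly.

On $S_M$ we have $\|h\|^2\le M^2(L+\|h\|)$, so $\|h\|\le2M^2\sqrt L$. It follows that
\[
\Sigma_{11}\ge\max(1,L-2M^2\sqrt L)\ge\frac L{16M^4},\qquad\|\Sigma_{21}\|^2\le4M^4L.
\]
The Schur complement $\Sigma_{22\cdot1}=\Sigma_{22}-\Sigma_{21}\Sigma_{12}/\Sigma_{11}$ is at least $I$. Hence
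\[
\det\Sigma_{22}\le(1+\|\Sigma_{21}\|^2/\Sigma_{11})\det\Sigma_{22\cdot1}\le65M^8\det\Sigma_{22\cdot1},
\]
and $d(h)\le CM^6L^{-1/2}(\det\Sigma_{22})^{-1/2}$. Also $h_2'\Sigma_{22}^{-1}h_2\le M^2$ on $S_M$. For fixed $h_1$, apply the induction hypothesis to $h_2\mapsto\Sigma_{22}(h_1,h_2)$. Then integrate over $|h_1|\le2M^2\sqrt L$.\epf

\bigskip
Next comes the plug-in lemma.

\begin{lemma}\label{plug}
Let $\Delta_A(h)\ge0$ be a measurable function of $h$ and the clusters in $A$. Suppose $\Delta_{A\cup A'}\le\Delta_A+\Delta_{A'}$ for disjoint $A,A'$, and $\sup_{A,h}E\Delta_A(h)\to0$. Then $\Delta(\thh)\pto0$. In addition, $|\thh|_\Sigma=O_p(1)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{plug}:} Fix $h$. The matrices $\Sigma^{-1/2}\var(\xi_g)\Sigma^{-1/2}$ sum to $I$, and each has trace at most $\varepsilon^2$. Assign the clusters independently and uniformly to four groups. The sum over one group then has expected squared Frobenius distance at most $k\varepsilon^2$ from $I/4$. So there is a non-random partition $A_1,\ldots,A_4$, depending on $h$, with $\Sigma_{A_i}(h)\ge\Sigma(h)/5$ for each $i$.

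Fix $\rho\ge1$ and $\delta>0$, and let constants depend on $\rho$. Define
\[
w_i=1+\ell^{-1}\sum_{g\in A_i}\omega_g(h,\rho\ell),\qquad v_i=\|\Sigma(h)^{-1/2}\xi_{A_i}(h)\|.
\]
By (\ref{basic}), $w_i-1$ is a sum of independent variables in $[0,1]$ with bounded total mean. Each coordinate of $\Sigma^{-1/2}\xi_{A_i}$ is a sum of independent centered variables in $[-1,1]$ with total variance at most one. Thus every exponential moment of $w_i$ and $v_i$ is bounded, uniformly in $h$ and $n$.

Let $\mathcal E_h$ be the event that $\|\hh-h\|\le\rho\ell$ and $\|\hh-\xi(\hh)\|\le\ell$. On this event,
\[
\|\xi(h)-h\|\le C\ell\max_iw_i,\qquad|h|_\Sigma\le4\max_iv_i+C\max_iw_i.
\]
Therefore
\[
1(\mathcal E_h,\ \Delta(h)>4\delta)\le\sum_{a,b,c=1}^4
1\left(\|\xi(h)-h\|\le C\ell w_a\right)e^{4v_b+Cw_a-|h|_\Sigma}\,1(\Delta_{A_c}(h)>\delta).
\]
Each triple $(a,b,c)$ omits some index $i$. Condition on the clusters outside $A_i$, and apply (\ref{anti}) to $\xi_{A_i}(h)$. This replaces the first indicator by $C\ell^kw_a^kd(h)$. The Cauchy--Schwarz and Markov inequalities now give, uniformly in $h$,
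\[
P(\mathcal E_h,\ \Delta(h)>4\delta)\le o(1)\,\ell^kd(h)e^{-|h|_\Sigma}.
\]
The same argument without the last indicator gives $P(\mathcal E_h)\le C\ell^kd(h)e^{-|h|_\Sigma}$.

Given the data, $\thh$ has a density bounded by $C\ell^{-k}$. By Fubini's theorem,
\begin{align*}
P(\Delta(\thh)>4\delta)&\le P(\|\eta\|>\rho)+o(1)+o(1)\int d(h)e^{-|h|_\Sigma}dh,\\
P(\thh\notin S_M)&\le P(\|\eta\|>\rho)+o(1)+C\int_{S_M^c}d(h)e^{-|h|_\Sigma}dh.
\end{align*}
By Lemma \ref{vol}, the first integral is bounded, and the second tends to zero as $M\to\infty$, uniformly in $n$. Let $n$, $M$ and $\rho$ tend to infinity in that order.\epf

\bigskip
The last lemma extracts the stages. Let $J$ be as in Theorem \ref{upper}; the choice $J=k$ is always available. Put $\gamma=\kappa$ if $J=k$, and $\gamma=\kappa\nu^{-1/(2J)}$ if $J<k$. In the latter case (\ref{upcond}) says that $\kappa^{2J}\nu\to0$. Hence $\gamma\to0$ and $\kappa^2/\gamma\to0$ in both cases, and $\gamma^J\nu\to0$ when $J<k$.

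We decompose each $h\in\mathbb R^k$ into orthogonal vectors $h_1,\ldots,h_J$. Start from the projection $\Pi_1=I$. At step $j$ put
\[
\Psi_j=\Pi_j\Sigma(h_1+\cdots+h_{j-1})\Pi_j,\qquad L_j=\|\Psi_j\|.
\]
For $j<J$, let $P_j$ be the spectral projection of $\Psi_j$ for its nonzero eigenvalues which are at least $\gamma L_j$. Let $P_J=\Pi_J$. Then set
\[
h_j=P_jh,\qquad D_j=P_j\Psi_jP_j,\qquad\Pi_{j+1}=\Pi_j-P_j,\qquad D(h)=\sum_{j=1}^JD_j.
\]
Since $P_j$ and $D_j$ depend only on $h_1,\ldots,h_{j-1}$, the recursion can also generate a random vector. Let $\zeta_1,\ldots,\zeta_J$ be independent $N(0,I_k)$. At step $j$ use $H_j=D_j^{1/2}\zeta_j$ in place of $h_j$, and put $H=\sum_jH_j$.

\begin{lemma}\label{tri}
The vector $H$ has density $\phi(h;D(h))$, and $H'D(H)^{-1}H\sim\chi_k^2$. For each $M$,
\begin{equation}
\sup_{h\in S_M}\|D(h)^{-1/2}\Sigma(h)D(h)^{-1/2}-I\|\to0. \label{sd}
\end{equation}
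\end{lemma}

\noindent\textbf{Proof of Lemma \ref{tri}:} The vector $H_1$ is nondegenerate normal on the fixed range of $P_1$. Given $H_1$, the vector $H-H_1$ is generated in the same way, with one step fewer, on the fixed orthogonal complement. The first two claims follow by induction on the number of steps.

Take $h\in S_M$ and a step with $\Pi_j\ne0$, so that $L_j\ge1$. Let $r_j=\Pi_jh=h-h_1-\cdots-h_{j-1}$. By the Cauchy--Schwarz inequality and (\ref{lip}),
\[
\|r_j\|^4=(r_j'h)^2\le M^2r_j'\Sigma(h)r_j\le M^2(L_j+\kappa\|r_j\|)\|r_j\|^2.
\]
Thus $\|r_j\|\le2M\sqrt{L_j}$ once $M\kappa\le1$. With $\delta=2M\kappa/\sqrt\gamma\to0$, this gives
\begin{equation}
\|\Pi_j\Sigma(h)\Pi_j-\Psi_j\|\le\kappa\|r_j\|\le\delta\sqrt{\gamma L_j}. \label{block}
\end{equation}
If $\Pi_{j+1}\ne0$, then $\Psi_j$ has an eigenvalue in $[1,\gamma L_j)$, and so
\[
L_{j+1}\le\gamma L_j+\kappa\|h_j\|\le\gamma L_j+\delta\sqrt{\gamma L_j}\le2\gamma L_j.
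\]
When $J<k$ it follows that $\gamma L_J\le C\gamma^J\nu\le1$. When $J=k$, each nontrivial step removes at least one dimension, so $\Pi_J$ has rank at most one. In both cases the inequality
\begin{equation}
D_j\ge\max(1,\gamma L_j)P_j, \label{dj}
\end{equation}
which holds by construction for $j<J$, holds for $j=J$ too.

For $l\ge j$ we have $P_j(\Sigma(h)-D(h))P_l=P_j(\Pi_j\Sigma(h)\Pi_j-\Psi_j)P_l$, because $P_j$ commutes with $\Psi_j$. By (\ref{block}), (\ref{dj}) and symmetry, every block of $D^{-1/2}(\Sigma-D)D^{-1/2}$ has norm at most $\delta$. This proves (\ref{sd}).\epf

\pf{Theorem \ref{llt}} For fixed $\rho\ge1$, apply Lemma \ref{plug} to
\[
\Delta_A(h)=\ell^{-1}\sup_{\|u\|\le\rho\ell}\|\xi_A(h+u)-\xi_A(h)\|,
\]
whose expectation tends to zero by (\ref{osc1}). Since $\rho$ is arbitrary, $\xi(\thh)-\xi(\hh)=o_p(\ell)$. Hence $(\thh-\xi(\thh))/\ell=\eta+o_p(1)$. Now $K$ is continuous and $K(\eta)>0$ almost surely. So for each $\delta>0$, the event
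\[
\mathcal A=\left\{K_\ell(\thh-\hh)\le(1+\delta)K_\ell(\thh-\xi(\thh))\right\}
\]
has probability tending to one. The density of $\thh$ given the data is $K_\ell(h-\hh)$. Therefore, uniformly in $\mathcal B$,
\begin{align*}
P(\mathcal A,\ \thh\in\mathcal B\cap S_M)
&\le(1+\delta)\int_{\mathcal B\cap S_M}EK_\ell(h-\xi(h))\,dh\\
&=(1+\delta)\int_{\mathcal B\cap S_M}\phi(h;\Sigma(h))\,dh+o(1)\\
&\le(1+\delta)P(H\in\mathcal B)+o(1).
\end{align*}
The equality uses (\ref{loc}) and Lemma \ref{vol}. The last line uses (\ref{sd}), which makes $\phi(h;\Sigma(h))/\phi(h;D(h))$ tend to one uniformly on $S_M$. Since $|\thh|_\Sigma=O_p(1)$, we may let $M\to\infty$ and $\delta\to0$. Applying the result also to the complement of $\mathcal B$ gives
\begin{equation}
\sup_{\mathcal B}|P(\thh\in\mathcal B)-P(H\in\mathcal B)|\to0. \label{tvh}
\end{equation}
By (\ref{sv}) and (\ref{sd}), $\phi(h;V_n(\theta_h))/\phi(h;D(h))\to1$ uniformly on $S_M$. For large $M$ both functions have small integrals over $S_M^c$. For the second this follows from (\ref{tvh}). The first is at most $Cd(h)e^{-|h|_\Sigma^2/4}$, so Lemma \ref{vol} applies. This proves (\ref{tv}).

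For (\ref{vhat}), apply Lemma \ref{plug} to each of
\[
\Big\|\Sigma(h)^{-1/2}\Big(\sum_{g\in A}\xi_g(h)\xi_g(h)'-\Sigma_A(h)\Big)\Sigma(h)^{-1/2}\Big\|
\qquad\text{and}\qquad\sum_{g\in A}\omega_g(h,1)^2.
\]
Passing to the Frobenius norm shows that the first has second moment at most $\sum_gE\|\Sigma^{-1/2}\xi_g\|^4\le k\varepsilon^2$. The second has mean at most $C\varepsilon$. We conclude that
\[
\sum_g\xi_g(\thh)\xi_g(\thh)'\simeq\Sigma(\thh),\qquad\sum_g\|\xi_g(\hh)-\xi_g(\thh)\|^2\pto0.
\]
Assumption \ref{A2}(a) and (c) give $\|EY_g(h)\|\le Cn_g\|h\|/n$. With (\ref{trunc}), this yields
\[
\sum_g\|\mu_g(\hh)\|^2\le C\nu\|\hh\|^2/n+o(1)=o_p(1).
\]
Thus $\sum_g\|Y_g(\hh)-\xi_g(\thh)\|^2\pto0$. By Minkowski's inequality and $\Sigma\ge I$, the matrix $\widetilde V=\sum_gY_g(\hh)Y_g(\hh)'$ satisfies $\widetilde V\simeq\Sigma(\thh)$.

Finally, when $\widehat\theta\in\mathcal N$ we have $\widehat V_n=\Xi\widetilde V\Xi'$, where $\Xi=\widehat Q_n^{-1}Q_n=s_n^{-1}I+o_p(\nu^{-1/2})$. Since $\|\widetilde V\|=O_p(\nu)$,
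\[
(a'\widehat V_na)^{1/2}=s_n^{-1}(a'\widetilde Va)^{1/2}+o_p(1)
\]
uniformly over unit vectors $a$. So $\widehat V_n\simeq\Sigma(\thh)$, and (\ref{sv}) gives (\ref{vhat}).\epf

\pf{Theorem \ref{wald}} By the preceding proof, (\ref{sd}), and $|\thh|_\Sigma=O_p(1)$, we have $\widehat V_n\simeq D(\thh)\ge I$. Since $\hh-\thh\pto0$, the Wald statistic equals $\thh'D(\thh)^{-1}\thh+o_p(1)$. Apply (\ref{tvh}) and Lemma \ref{tri}.\epf

\pf{Theorem \ref{upper}} We first note that $A_n\simeq B_n$ implies $A_n^{-1/2}B_n^{1/2}\pto I$, however ill-conditioned the matrices are. It is enough to check this for non-random sequences. The matrix $X_n=A_n^{-1/2}B_n^{1/2}$ satisfies $X_nX_n'\to I$. Its eigenvalues are positive, since it is a product of two positive definite matrices. Every limit point is thus orthogonal with nonnegative real eigenvalues, and so equals $I$.

Apply this to $R_n'\widehat V_nR_n\simeq R_n'D(\thh)R_n$. Using also $\|(R_n'\widehat V_nR_n)^{-1/2}R_n'u\|^2\le u'\widehat V_n^{-1}u$ with $u=\hh-\thh$, we obtain
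\begin{equation}
T_n=(R_n'D(\thh)R_n)^{-1/2}R_n'\thh+o_p(1). \label{tn}
\end{equation}
The same holds with $V_n(\theta_{\thh})$ in place of $D(\thh)$. By (\ref{tvh}), it remains to show that $T_n^*=(R_n'D(H)R_n)^{-1/2}R_n'H$ is a $J$-stage statistic.

Write $R_n'D_j^{1/2}=(B_j,0)O_j$, where $B_j$ is $q\times q$ and $O_j$ is orthogonal. By Gram--Schmidt orthogonalization these can be chosen as Borel functions of $\zeta_1,\ldots,\zeta_{j-1}$. The vectors $O_j\zeta_j$ are again independent $N(0,I_k)$, and they generate the same filtration as the $\zeta_j$. Let $Z_j$ be the first $q$ coordinates of $O_j\zeta_j$, and encode all remaining coordinates in one uniform variable $U$. Then $R_n'H=\sum_jB_jZ_j$ and $R_n'D(H)R_n=\sum_jB_jB_j'$, as required in (\ref{stage}).\epf

\pf{Theorem \ref{qr}} Shrink $\mathcal N$ so that $x_i'(\theta-\theta_0)$ stays well inside the neighborhood in Assumption \ref{A4}. Assumptions \ref{A1}(a) and \ref{A2}(a) are immediate, and \ref{A2}(b) follows by expanding the conditional distribution function. The supremum in \ref{A2}(c) is at most $C\cdot1(|y_i-x_i'\theta|\le C\delta)$, which has mean at most $C\delta$.

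The function $n^{-1}\sum_i(\rho_\tau(e_i-x_i'u)-\rho_\tau(e_i))$ is convex and $C$-Lipschitz in $u$, with variance at most $C\|u\|^2\nu/n$. Its difference from its mean thus tends to zero in probability, uniformly on compact sets. The mean is at least $\lambda\|u\|^2/4$ for small $u$. By convexity, $\widehat\theta\pto\theta_0$.

The subgradient condition bounds $\|n\overline m_n(\widehat\theta)\|$ by $C$ times the number of zero residuals. Take $k+1$ observations from distinct clusters. Given their regressors, their outcomes have a joint density, so almost surely no $\theta$ fits all of them. The zero residuals therefore lie in at most $k$ clusters, and there are at most $k\max_gn_g=o(\sqrt n)$ of them. This proves Assumption \ref{A3}(a).

In case 2, take $s_n=\widehat f/f_0$. Then $\widehat Q_n-s_nQ_n=O_p(\sqrt{\nu/n})=o_p(\nu^{-1/2})$.

In case 1, let $\widehat Q_A(h)$ be (\ref{powell}) with $\theta_h$ in place of $\widehat\theta$ and the sum restricted to the clusters in $A$. Put
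\[
\Delta_A(h)=\sqrt\nu\,\|\widehat Q_A(h)-E\widehat Q_A(h)\|+\sqrt\nu\sup_{\|u\|\le1}\|\widehat Q_A(h+u)-\widehat Q_A(h)\|.
\]
Each kernel term has second moment at most $Cb$, so the first summand has second moment at most $C\nu^2/(nb)$. Bounded variation gives
\[
\int\sup_{|t|\le\delta}|\mathcal K((e+t)/b)-\mathcal K(e/b)|\,de\le C\delta,
\]
so the second summand has mean at most $C\sqrt\nu/(b\sqrt n)$. By Lemma \ref{plug}, $\Delta(\thh)\pto0$. A Taylor expansion gives $\|E\widehat Q(h)-Q_n\|\le C(b^s+\|h\|/\sqrt n)$, which is $o_p(\nu^{-1/2})$ at $h=\thh$. Assumption \ref{A3}(b) follows with $s_n=1$.\epf

\pf{Theorem \ref{lower}} We take $\theta_0=0$ and $\tau=1/2$. Each cluster will draw a type, and its observations will be i.i.d.\ given the type. Rare types supply the columns of the matrices $B_j$.

\medskip\emph{Step 1: reduction.} The constants in Assumption \ref{A4} will not depend on $T$. By (\ref{tv}) and (\ref{tn}), the limit of $T_n$ does not depend on the choice of minimizer or of $\widehat Q_n$. By a diagonal argument, it is therefore enough to attain a weakly dense set of $J$-stage laws.

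Let $\psi(t)=\max(-1/2,\min(t,1/2))$. A constant plus a finite linear combination of functions $\psi(w'z-t)$ can approximate any continuous function of $z$ uniformly on a compact set (Hornik, Stinchcombe and White, 1989, Theorem 2.4). We modify $B_2,\ldots,B_J$ four times.
\begin{enumerate}
\item Approximate them in probability by continuous functions.
\item Replace $U$ by the fractional part of a large multiple of the first coordinate of $Z_1$. By the Riemann--Lebesgue lemma, this is asymptotically uniform and independent of $(Z_1,\ldots,Z_J)$.
\item Approximate each entry by a combination of the kind just described.
\item Add a small multiple of $I_q$ to $B_J$. For all but countably many multiples, this makes $B_J$ almost surely nonsingular.
\end{enumerate}
Each change moves the joint law of the $B_j$ and $Z_j$ arbitrarily little in the weak topology. Formula (\ref{stage}) is continuous wherever $\sum_jB_jB_j'$ is nonsingular. So we may assume that the $B_j$ have this final form.

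Divide the first $Jq$ coordinates of $\mathbb R^k$ into blocks $1,\ldots,J$ of length $q$, and let $R$ select block $J$. Regard $B_j$ as a function of the first $j-1$ blocks of $z\in\mathbb R^k$. If $a$ is the $i$th coordinate of block $j$, let $f_a(z)$ be the $i$th column of $RB_j$, and let $\iota_a$ be the corresponding coordinate vector. Multiplying all the $B_j$ by one small constant leaves $T$ unchanged. We can therefore write
\begin{equation}
f_a(z)=c_0v+\sum_{l\ge1}c_lu_l\psi(w_l'z-t_l), \label{net}
\end{equation}
where all terms depend on $a$. The sum is finite, and is empty when $j=1$. The weights $c_0,c_1,\ldots$ are nonnegative and sum to one. The vector $v\in[-1/2,1/2]^k$ is supported on block $J$, each $u_l$ is a signed coordinate vector in block $J$, and each $w_l\ne0$ is supported on the blocks before $j$. From here on $C$ may depend on (\ref{net}).

\medskip\emph{Step 2: the rare types.} Let $\sigma\to\infty$, and put
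\[
\beta=\sigma^2\sqrt n/\nu\to\infty,\qquad\sigma_j=\sigma\beta^{J-j}.
\]
By hypothesis $n^{J-1}/\nu^{2J-1}\to0$. We let $\sigma$ grow so slowly that
\begin{equation}
\sigma_1^2/\nu=\sigma^{4J-2}n^{J-1}/\nu^{2J-1}\to0. \label{scale}
\end{equation}
Let $\Lambda$ be a positive diagonal matrix equal to $\sigma_j$ on block $j$. Its last $k-Jq$ entries are not used until Step 4.

For $v\in[-1/2,1/2]^k$, let $\mathsf L[v]$ be the following law of $(y,x)$. The outcome $y$ is uniform on $[-1/2,-1/4]$. Independently, $x$ has independent entries $\pm1$ with $Ex=2v$. Under this law $Em(X,\theta)=v$ for $\theta$ near zero.

For $a$ in block $j$, define a law $\mathsf M_a$ from (\ref{net}). With probability $c_0$, draw from $\mathsf L[v]$. With probability $c_l$, set
\begin{equation}
x=\frac{\sigma_{j-1}\Lambda^{-1}w_l}{\|w_l\|}+u_l,\qquad y=\frac{\sigma_{j-1}(t_l+\upsilon)}{\sqrt n\,\|w_l\|}, \label{points}
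\end{equation}
with $\upsilon$ uniform on $[-1/2,1/2]$. The entries of $x$ lie in $[-1,1]$. At $\theta=\Lambda z/\sqrt n$ with $z$ fixed, a draw (\ref{points}) satisfies
\[
P(y\le x'\theta)-\tfrac12=\psi\left(w_l'z-t_l+\frac{\sigma_J}{\sigma_{j-1}}\|w_l\|u_l'z\right)\to\psi(w_l'z-t_l).
\]
Also $\sigma_J\Lambda^{-1}x\to u_l$. Hence
\begin{equation}
\sigma_J\Lambda^{-1}E_{\mathsf M_a}m(X,\Lambda z/\sqrt n)\to f_a(z). \label{active}
\end{equation}

\medskip\emph{Step 3: the model.} Let $\mathcal X$ be the finite set of all signed coordinate permutations of the points $x$ in (\ref{points}). Under the marginal law $\mathsf P$, the regressor is an equal mixture of the uniform laws on $\{-1,1\}^k$ and $\mathcal X\cup\{-1,1\}^k$. The outcome is independent of it and uniform on $[-1/2,1/2]$. By symmetry $Q_n=Exx'=\varrho I$, with $1/2\le\varrho\le1$. For $\|\theta\|\le1/(4\sqrt k)$,
\begin{equation}
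E_{\mathsf P}m(X,\theta)=\varrho\theta,\qquad\var_{\mathsf P}m(X,\theta)=\varrho I/4-\varrho^2\theta\theta'\ge I/16. \label{marg}
\end{equation}

Put $\pi_j=\sigma_J/(2\sigma_j)$ for $j<J$, and $\pi_J=1$. For $a$ in block $j$, type $a$ has law and probability
\[
\mathsf P_a=(1-\pi_j)\mathsf L[\iota_a/2]+\pi_j\mathsf M_a,\qquad p_a=\frac{\varrho^2\sigma_J^2}{(\nu-1)\pi_j^2}.
\]
Relative to $\mathsf P$, each $\mathsf L[v]$ has density at most $C$. The law (\ref{points}) has density at most $C\sqrt n/\sigma_{j-1}$, since its outcome range shrinks to zero and $\mathcal X$ has a bounded number of points. Now $p_a\le C\sigma_1^2/\nu$ and $p_a\pi_j\le C\sigma\sigma_j/\nu$. So by (\ref{scale}), the density of $\sum_{a\ge1}p_a\mathsf P_a$ is at most
\[
C\frac{\sigma_1^2}{\nu}+C\frac{\sigma\sqrt n}{\nu\beta}=o(1)+\frac C\sigma\to0.
\]
Consequently $p_0=1-\sum_{a\ge1}p_a\to1$, and $\mathsf P_0=(\mathsf P-\sum_{a\ge1}p_a\mathsf P_a)/p_0$ is a probability law for large $n$.

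Each cluster independently draws a type $a\in\{0,\ldots,Jq\}$ with probability $p_a$, and then draws its observations independently from $\mathsf P_a$. Every observation has law $\mathsf P$. With $\delta_a(\theta)=E_{\mathsf P_a}m(X,\theta)-\varrho\theta$,
\begin{equation}
\Omega_n(\theta)=\var_{\mathsf P}m(X,\theta)+(\nu-1)\sum_{a\ge0}p_a\delta_a(\theta)\delta_a(\theta)'. \label{om}
\end{equation}
By (\ref{marg}) and (\ref{om}), Assumption \ref{A4} holds with constants depending only on $k$.

\medskip\emph{Step 4: the limit.} Set the last $k-Jq$ entries of $\Lambda$ equal to $(4\varrho)^{-1/2}$. Fix $z$ and let $\theta=\Lambda z/\sqrt n$. For $a$ in block $j$, (\ref{active}) gives
\[
\frac{\sqrt{(\nu-1)p_a}}{\varrho}\Lambda^{-1}\delta_a(\theta)=\frac{\sigma_J}{\pi_j}\Lambda^{-1}\delta_a(\theta)\to1(j<J)\iota_a+f_a(z).
\]
Here the centering $\varrho\theta$ contributes only $O(\sigma_1/\sqrt n)=o(1)$. Since $\sum_{a\ge0}p_a\delta_a=0$, the Cauchy--Schwarz inequality gives
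\[
p_0\delta_0\delta_0'\le\frac{1-p_0}{p_0}\sum_{a\ge1}p_a\delta_a\delta_a',
\]
so type $0$ is negligible. After scaling, the first term of (\ref{om}) survives only on the last $k-Jq$ coordinates. Thus
\[
W_n(z)=\Lambda^{-1}V_n(\theta_{\Lambda z})\Lambda^{-1}\to A(z)A(z)',
\]
where $A(z)$ is the identity matrix with its $J$th block row replaced by $(B_1,\ldots,B_J,0)$.

The matrix $A(z)$ depends only on the first $J-1$ blocks of $z$, and is nonsingular almost everywhere. So $\phi(z;A(z)A(z)')$ is the density of the vector $Z^*$ with blocks $Z_1,\ldots,Z_{J-1},\sum_jB_jZ_j$, followed by independent standard normal coordinates. By (\ref{tv}) and Scheff\'e's lemma, $\widetilde z=\Lambda^{-1}\thh$ converges to $Z^*$ in total variation. Since $R'\Lambda=\sigma_JR'$ and $R'AA'R=\sum_jB_jB_j'$, the remark after (\ref{tn}) gives
\[
T_n=(R'W_n(\widetilde z)R)^{-1/2}R'\widetilde z+o_p(1)\dto T.
\]

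When $k=J=2$, the points (\ref{points}) lie in $\{-1,1\}^2$, so $\mathsf P$ does not depend on $n$. Multiplying each observation $(y,x)$ by its first regressor turns that regressor into an intercept. It changes neither $V_n(\theta)$ nor the error law. This justifies the remark after the theorem.\epf

\pf{Corollary \ref{size}} Theorem \ref{lower} gives the lower bounds in parts 1 and 2, using $\min(J,k)$ stages in part 1. If $k=1$, then $T_n\dto N(0,1)$ by Theorem \ref{upper}. Theorem \ref{upper} gives the upper bounds with any $c'<c$ in place of $c$.

To let $c'\uparrow c$, write a $J$-stage statistic as $T(U,Z)$, where $Z=(Z_1,\ldots,Z_J)$, and put $t=c'/c$. Then $t^{-1}T(U,tZ)$ is also a $J$-stage statistic. Hence $\alpha_{q,J}(c')-\alpha_{q,J}(c)$ is at most the total variation distance between $Z$ and $tZ$, which vanishes as $t\to1$. The same holds for $\alpha_J^+$.

For the chi-square limit, let $C_j=\sum_{i\le j}B_iB_i'$, and let $T_{(j)}$ be (\ref{stage}) computed from the first $j$ stages. Take $B_1=I_q$ and $B_j=MC_{j-1}^{1/2}\Pi$, where $\Pi$ projects onto the orthogonal complement of $T_{(j-1)}$. Then
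\[
\|T_{(j)}\|^2=\|T_{(j-1)}\|^2+\frac{M^2}{1+M^2}\|\Pi Z_j\|^2,
\]
and $\|\Pi Z_j\|^2$ is $\chi^2_{q-1}$ independently of the past. Apply Theorem \ref{lower} to a subsequential limit as $M\to\infty$.

For part 3, append a stage to a $J$-stage statistic. Take $B_{J+1}=0$ if the test already rejects, and $B_{J+1}=MI_q$ otherwise. Letting $M\to\infty$ gives
\[
\alpha_{q,J+1}\ge\alpha_{q,J}+(1-\alpha_{q,J})\alpha_{q,1}.
\]
Also $\alpha_{q,J}<1$, because $\|T\|^2\le\sum_j\|Z_j\|^2$. So the sequence increases strictly to one. The argument for $\alpha_J^+$ is identical.

We include the calculation of (\ref{ph}) for completeness. Up to changes of sign, a scalar two-stage statistic is $Z_1\cos\varphi+Z_2\sin\varphi$, with $\varphi\in[0,\pi/2]$ chosen after seeing $Z_1$. Given $Z_1=z$, the supremum of the rejection probability is $1-\Phi(c)$ for $z\le0$, is $1-\Phi(\sqrt{c^2-z^2})$ for $0<z<c$, and is $1$ for $z>c$. Integrating over $z$ gives
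\[
1-\Phi(c)+P(Z_1>0,\ Z_2>0,\ Z_1^2+Z_2^2>c^2),
\]
which is (\ref{ph}).\epf

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bulletin of Economics and Statistics} 49, 431--434.

Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212, 393--412.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. \emph{Annals of Statistics} 10, 672--689.

Hagemann, A. (2017). Cluster-robust bootstrap inference in quantile regression models. \emph{Journal of the American Statistical Association} 112, 446--456.

Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

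Hansen, C. B. (2007). Asymptotic properties of a robust variance matrix estimator for panel data when $T$ is large. \emph{Journal of Econometrics} 141, 597--620.

Hornik, K., M. Stinchcombe and H. White (1989). Multilayer feedforward networks are universal approximators. \emph{Neural Networks} 2, 359--366.

Hounyo, U. and J. Lin (2026). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1, 221--233.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Annals of Mathematical Statistics} 38, 1323--1342.

Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Liang, K.-Y. and S. L. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

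Parente, P. M. D. C. and J. M. C. Santos Silva (2016). Quantile regression with clustered data. \emph{Journal of Econometric Methods} 5, 1--15.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.

Proschan, M. A. and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51, 1315--1324.

Radchenko, P. (2008). Mixed-rates asymptotics. \emph{Annals of Statistics} 36, 287--309.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \emph{Annals of Statistics} 18, 779--789.

Yomakou, A. M., A. Taamouti and E. S. Tsyawo (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

\endgroup
\end{document}
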